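# Set-Valued Support Vector Machines Can Pay a Full Extra Label for Excluding Empty Predictions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The set-valued support vector machine of Wang and Qiao (2022) excludes empty predictions by giving its $k$ class scores a nonnegative sum. We show that this device can cost a full label of ambiguity, and that with free intercepts it need never cost more. Our examples have two signal coordinates, $d$ spherical noise coordinates, and optimal acceptance regions that are halfspaces with ambiguity one. We prove two lower bounds. (a) For $d\ge k$ and every normalized continuous rotation-invariant kernel, scores of squared norm $S$ that meet the method's population hinge constraints at level $\alpha$ have ambiguity at least $2-\alpha-O(\log(k+S)/k)$. The dependence on $S$ is sharp. (b) For a weak signal and $d\ge k^3n^2$, no norm or margin condition is needed. With high probability, every expansion in inner products with the $n$ training points that has a nonnegative sum and noncoverage at most $\alpha$ has ambiguity at least $2-\alpha-o(1)$, provided $\log n=o(k^{2/7})$. Without the sum condition, a linear rule reaches ambiguity close to one from polynomially many observations.

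**KEYWORDS:** Acceptance region learning; Angle-based classification; Lower bounds; Set-valued classification; Support vector machine

## 1. Introduction

A classifier used for consequential decisions should be able to report several labels when the evidence does not single one out. It should also report one label when the evidence does. Acceptance region learning (Lei 2014; Sadinle, Lei, and Wasserman 2019) formalizes both demands. Each class must be covered with a prescribed probability, and the *ambiguity*, the expected number of reported labels, is minimized.

Wang and Qiao (2022) solve this problem by risk minimization. Their set-valued support vector machine (SSVM) uses the angle-based scores of Zhang and Liu (2014), which sum to zero, and accepts every class whose score is at least $-\varepsilon$. The restriction $\varepsilon\ge0$ guarantees a nonempty prediction. They prove Fisher consistency over unrestricted functions, and a dimension-free $n^{-1/2}$ rate relative to the best classifier of the same form in a kernel ball. These results leave open how ambiguous that best classifier is. In ordinary classification, centering the scores does not change the predicted label, so one might expect their sum to be immaterial here too.

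In this article, we show that the sum matters even when the Bayes acceptance regions are halfspaces that partition the feature space. To report class $j$ alone, the $j$th score must outweigh all the other scores together. A classifier that does this for many classes therefore produces a large diagonally dominant matrix, which has high rank. Noise coordinates prevent a rotation-invariant kernel from supplying that rank.

In our examples, the estimator covered by Wang and Qiao's finite-sample guarantee needs a sample size exponential in $k$ to bring its ambiguity appreciably below $2-\alpha$. In a high-dimensional version, the obstruction holds for sample sizes up to $\exp(ck^{2/7})$, regardless of the loss, the tuning, the optimization algorithm, and the choice of radial or dot-product kernel. We also show that one label is the largest possible price.

The closest earlier observation is due to Doğan, Glasmachers, and Igel (2016). They showed by example that machines such as that of Lee, Lin, and Wahba (2004) can fail in low-dimensional feature spaces, and we borrow the idea of arranging classes around a circle from them. Daniely, Linial, and Shalev-Shwartz (2014) proved lower bounds for kernel methods that minimize a convex loss under label noise. We use their idea of truncating spherical harmonic expansions. Our bounds concern the classifiers themselves, so they cover nonconvex losses and noiseless labels.

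It is also known that rotation-invariant kernels have difficulty with high-degree targets in high dimensions (Ghorbani et al. 2021; Donhauser, Wu, and Yang 2021). Here the target is linear, and the need for high degree comes from the sum condition. Recent work on surrogate losses for set prediction includes Bach (2025) and Kalan, Deng, and Hamidi (2026). We know of no earlier lower bound on the ambiguity caused by this condition.

Section 2 reviews the SSVM, and Section 3 constructs the examples. Section 4 gives the lower bounds and the constructions that match them. Section 5 concludes. All proofs are in the supplementary materials at the end.

## 2. Background

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,k\}$, with $k\ge4$, and write $\mathsf P_j=\mathsf P(\cdot\mid Y=j)$. Scores $g=(g_1,\dots,g_k)$ define the classifier $\phi_g(x)=\{j:g_j(x)\ge0\}$. Its ambiguity and average noncoverage are
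$$A(g)=\mathsf E|\phi_g(X)|,\qquad \operatorname{err}(g)=\mathsf P\{Y\notin\phi_g(X)\}.$$
The Bayes regions minimize the ambiguity subject to $\mathsf P_j\{j\notin\phi_g(X)\}\le\alpha_j$ for all $j$. They are superlevel sets of $\eta_j(x)=\mathsf P(Y=j\mid X=x)$ (Sadinle, Lei, and Wasserman 2019). Assumption 1 of Wang and Qiao (2022) is that these regions cover $\mathcal X$.

Let $w_1,\dots,w_k\in\mathbb R^{k-1}$ be the unit vertices of a centered regular simplex. The SSVM uses the scores $g_j=\langle f,w_j\rangle+\varepsilon$ with $\varepsilon\ge0$. Write $H(z)=(1-z)_+$ and $T(z)=\min\{1,H(z)\}$. Given data $(x_a,y_a)$, $a=1,\dots,n$, with class sizes $n_j$ and weights $\omega_a\ge0$, it solves
$$\min_{f,\ \varepsilon\ge0}\ \frac1n\sum_{a}\sum_{j\ne y_a}T(-g_j(x_a))+\lambda J(f)\quad\text{subject to}\quad\frac1{n_j}\sum_{y_a=j}\omega_aH(g_j(x_a))\le\alpha_j\ \text{ for all }j.\tag{1}$$
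Here $J(f)$ is the sum of the squared norms of the coordinates of $f$ in a reproducing kernel Hilbert space $\mathcal H_K$, with intercepts unpenalized. The difference-of-convex (DC) algorithm for (1) repeatedly linearizes the concave part of $T$. The population version of the data term is the $T$-ambiguity,
$$R_T(g)=\mathsf E\sum_{j\ne Y}T(-g_j(X)).$$

We write $g_j=h_j+b_j$ with $h_j\in\mathcal H_K$ and $b_j\in\mathbb R$, and put $S(g)=\sum_j\|h_j\|_K^2$. For SSVM scores, $S(g)=kJ(f)/(k-1)$. The letters $C$ and $c$ denote positive absolute constants.

## 3. The Sum Condition and the Hard Examples

### 3.1. Formulation

Because $\sum_jw_j=0$, the scores of every SSVM satisfy
$$\sum_{j=1}^kg_j(x)\ge0\qquad\text{for all }x\in\mathcal X.\tag{S}$$
Conversely, any scores with a constant sum $k\varepsilon\ge0$ are SSVM scores, with $f=\frac{k-1}k\sum_j(g_j-\varepsilon)w_j$.

Condition (S) is not peculiar to angle-based coding. Suppose a convex family of score functions is closed under permutations of the labels, and none of its members ever predicts the empty set. Averaging a member $g$ over all permutations gives a member whose coordinates all equal $k^{-1}\sum_jg_j$. That member has nonempty predictions, so $g$ satisfies (S). Thus (S) holds in every convex, label-symmetric family that excludes empty predictions.

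Under (S) the prediction always has at least one label. It has at least two when it contains $Y$ and differs from $\{Y\}$. Hence
$$A(g)\ge2-\operatorname{err}(g)-\mathsf P\{\phi_g(X)=\{Y\}\}.\tag{2}$$
Our task is to show that the last probability is small.

### 3.2. Two Signal Coordinates with Spherical Noise

Write $u(\theta)=(\cos\theta,\sin\theta)$ and $\theta_j=2\pi j/k$.

**Definition 1 (Cyclic model).** Let $0<\rho\le1$. Let $Y$ be uniform on $\{1,\dots,k\}$, let $V$ be a random angle, and let $U$ be uniform on the unit sphere of $\mathbb R^d$, all independent. Set
$$\Theta=\theta_Y+V,\qquad X=(\rho\,u(\Theta),\,U)\in\mathbb R^{d+2}.$$

The feature space $\mathcal X$ is the support of $X$. Training data may be sampled from this model either independently or with fixed class sizes.

An *invariant kernel* is a continuous positive definite function of $\langle x,x'\rangle$ on the sphere of radius $(1+\rho^2)^{1/2}$, which contains $\mathcal X$. We write $r=K(x,x)$. Gaussian kernels of every bandwidth and polynomial kernels of every degree are invariant.

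**Example 1 (Polygon).** Take $V=0$ and $\rho=1$. The affine scores
$$\ell_j(x)=\frac{\langle u(\theta_j),u(\Theta)\rangle-\cos^2(\pi/k)}{\sin^2(\pi/k)}\tag{3}$$
equal $1$ on class $j$ and lie in $[-k^2/2,-1]$ on the other classes. They have ambiguity one, zero $T$-ambiguity and zero hinge loss. Their squared norm under the linear kernel is at most $k^5$. They violate (S).

**Example 2 (Overlapping sectors).** Let $V$ be the sum, modulo $2\pi$, of a uniform variable on $[-\pi/k,\pi/k]$ and an independent centered wrapped Cauchy variable. Choose the Cauchy scale so that $\mathsf P(|V|>\pi/k)$ equals a prescribed $\alpha_0\in(0,1/4]$. This is possible by continuity.

Then $\Theta$ is uniform, and $\eta_j$ is proportional to the density of $V$ at $\Theta-\theta_j$. That density is positive, even, and strictly decreasing on $[0,\pi]$. Indeed, its derivative at $v$ is proportional to the difference between the wrapped Cauchy densities at $v+\pi/k$ and $v-\pi/k$.

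At levels $\alpha_j=\alpha_0$, the Bayes regions are therefore the sectors $\{|\Theta-\theta_j|\le\pi/k\}$. They are intersections of halfspaces with $\mathcal X$, they have ambiguity one, and they satisfy Assumption 1. Each $\eta_j(X)$ is continuously distributed, and ties have probability zero. The class densities are positive with respect to the uniform measure on $\mathcal X$, which here takes the place of Lebesgue measure.

### 3.3. Relation with Recalibrated Thresholds

In their experiments, Wang and Qiao recalibrate one threshold per class after training. The recalibrated scores again have a constant sum. If it is nonnegative, our bounds still apply, since they allow arbitrary intercepts. This is necessarily the case if the classifier rejects, by returning all $k$ labels, at even one input.

If the sum is negative, the classifier is outside our results. It has then given up both the built-in guarantee of nonempty predictions and the ability to return all labels.

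## 4. Theoretical Studies

We first bound the ambiguity of function classes of limited dimension or norm. We then treat fitted classifiers, with no restriction on the norm. Lastly, we examine sharpness.

### 4.1. Lower Bounds for the Comparison Class

The mechanism is simplest in finite dimensions, where no assumption on the distribution is needed.

**Theorem 1.** *Suppose that $g$ satisfies (S), and that all its coordinates belong to a linear space of dimension $N\le k-2$. For any class-conditional distributions,*
$$\sum_{j=1}^k\mathsf P_j\{\phi_g(X)=\{j\}\}\le N.$$

By (2), every linear SSVM with $p$ predictors and $k\ge p+3$ equally likely classes has
$$A(g)\ge2-\operatorname{err}(g)-(p+1)/k,$$
however well separated the classes are. The next theorem shows that in the cyclic model an infinite-dimensional kernel helps only logarithmically.

**Theorem 2.** *In the cyclic model with $d\ge k$, let $K$ be an invariant kernel. Every $g$ satisfying (S) and $S(g)\le S$ has*
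$$R_T(g)\ge1-\frac{C\log(k+Sr)}k,\qquad A(g)\ge2-\mathsf E\,T(g_Y(X))-\frac{C\log(k+Sr)}k.$$

Since $T\le H$, population hinge constraints at levels $\alpha_j\le\alpha$ imply $\mathsf E\,T(g_Y(X))\le\alpha$. Part (i) of Theorem 4 in Wang and Qiao (2022) asserts that their estimator meets these constraints with high probability. To obtain this, they tighten the $j$th empirical constraint by at least $\{sr(k-1)/n_j\}^{1/2}$, where $s$ is their bound on $J(f)$.

**Corollary 1.** *In the setting of Theorem 2, consider that estimator with any $s$, any $\varepsilon\ge0$, and levels $\alpha_j\le\alpha<1$. Whenever its program is feasible and its population hinge constraints hold,*
$$A(\widehat g)\ge2-\alpha-\frac{C\log(nk)}k.$$

An ambiguity of at most $2-\alpha-\delta$ thus requires $n\ge k^{-1}e^{c\delta k}$, although the Bayes ambiguity in Example 2 is one. This is compatible with Fisher consistency and with the $n^{-1/2}$ rate. The comparison class itself is nearly $1-\alpha$ labels from optimal at every norm that a smaller sample can support.

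### 4.2. Finite-Sample Bounds without Norm Restrictions

In practice, (1) is tuned freely, and its solution may have a very large norm. The next result covers all such tuning.

**Theorem 3.** *In the cyclic model with $d\ge k$, the following holds with probability at least $1-n^2e^{-d/8}$ over the training data. Let $\widehat g$ be a global minimizer of (1) or of any of its DC subproblems, for any invariant kernel, any $\lambda>0$, and any weights and levels. Then, for every $\gamma\in(0,1]$,*
$$\mathsf P\{\phi_{\widehat g}(X)=\{Y\},\ \widehat g_Y(X)\ge\gamma\}\le\frac{C\log(nk/\gamma)}k.$$
*The conclusion survives any change of intercepts that preserves (S).*

The kernel and the tuning parameters may depend on the data. When $\log n=o(k)$, the theorem leaves only one way to return correct single labels often, which is to do so with scores that are exponentially small in $k$.

The next theorem removes this possibility in high dimensions, the setting for which the SSVM is especially recommended. It concerns all scores of the form
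$$g(x)=\sum_{a=1}^n\psi_a(\langle x,x_a\rangle),\qquad\psi_a:\mathbb R\to\mathbb R^k\ \text{measurable}.\tag{4}$$
This form includes the representer expansion, with intercepts, for every radial or dot-product kernel. The functions $\psi_a$ may depend on the whole sample and on the true distribution.

**Theorem 4.** *In the cyclic model, suppose that $\rho^2\le d^{-1/2}$ and $d\ge k^3n^2$. With probability at least $1-1/k$ over the training data, every $g$ of the form (4) that satisfies (S) has*
$$\mathsf P\{\phi_g(X)=\{Y\}\}\le C\left\{\frac{\log^{7/2}(nk)}k\right\}^{1/6},$$
*and consequently*
$$A(g)\ge2-\operatorname{err}(g)-C\left\{\frac{\log^{7/2}(nk)}k\right\}^{1/6}.$$

No loss function, margin, norm or algorithm appears in this statement. Within the form (4), an improvement must therefore come from abandoning (S).

### 4.3. Sharpness and the Gain from Dropping the Sum Condition

We first show that no example can force a gap of more than one label.

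**Proposition 1.** *For any bounded scores $g$, there are SSVM scores $\widetilde g$, in the linear span of $g_1,\dots,g_k$ and the constants, whose class-specific noncoverage rates are no larger and which satisfy $A(\widetilde g)\le A(g)+1$. For kernel scores with free intercepts, $S(\widetilde g)\le kS(g)$.*

The construction accepts one class everywhere and lets its score absorb the sum of the others. The next theorem refines it, and shows that the logarithmic term in Theorem 2 has the right order.

**Theorem 5.** *In Example 1, let $1\le q\le k$ and $K(x,x')=\{(1+\langle x,x'\rangle)/3\}^q$, so that $r=1$. There are SSVM scores with $\varepsilon=0$ and no intercepts such that*
$$S(g)\le8k^{12}e^{8q},\qquad\mathsf E\,H(g_Y(X))=0,\qquad R_T(g)\le1-\frac qk,\qquad A(g)\le2-\frac qk.$$

Suppose that $d\ge k$ and $C\log k\le\log S\le k$. In Example 1, minimize the ambiguity over invariant kernels with $r=1$ and SSVM scores with $S(g)\le S$ and zero hinge loss. Theorems 2 and 5 show that the minimum lies between $2-C\log(S)/k$ and $2-c\log(S)/k$.

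It remains to check that the examples are easy to learn without (S). Take $2m$ observations from each class, and let $\bar x_j$ be the mean of the first $m$ from class $j$. Accept class $j$ when $\langle\bar x_j,x\rangle$ is at least the $\lfloor\alpha(m+1)\rfloor$th smallest of its values on the other $m$ observations from that class. Call this split-conformal rule $\widehat\phi$. Its scores have the form (4).

**Proposition 2.** *In Example 2, let $\rho^2\ge d^{-1/2}$, $0<\delta\le1/4$, $\alpha=\alpha_0+\delta$ and $m\ge6000k^5/\delta^6$. Averaged over the training data, $\widehat\phi$ has noncoverage at most $\alpha$ in every class, and*
$$\mathsf E\max\{1,|\widehat\phi(X)|\}\le1+\delta.$$

The bound still holds if each empty prediction is replaced by a single label. Nonempty predictions are therefore inexpensive here when they are enforced after fitting.

**Remark 1.** At $\rho^2=d^{-1/2}$, Theorem 4 and Proposition 2 apply to the same distribution. The linear rule has ambiguity at most $1+\delta$ with $O(k^6/\delta^6)$ observations, in every dimension. With high probability, every rule of the form (4) that satisfies (S) and has noncoverage at most $\alpha$ has ambiguity at least $2-\alpha-\delta$, as long as
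$$\log(nk)\le c\,\delta^{12/7}k^{2/7}\quad\text{and}\quad d\ge k^3n^2.$$
Letting $\alpha$ and $\delta$ be small and $k$ large shows that the constant one in Proposition 1 cannot be reduced.

## 5. Conclusion

A convex, label-symmetric family of scores that excludes empty predictions must satisfy the sum condition. For linear rules with many equally likely classes, and for invariant kernels in the cyclic model, this condition can nearly double the ambiguity. One label is the exact worst-case price. In our examples it is avoided by fitting the acceptance regions separately and filling empty predictions afterwards.

The bounds are informative only when $k$ is large. Apart from Theorem 1, they do not cover arbitrary kernels or learned representations. Theorems 2 and 3 involve margins, while Theorem 4 dispenses with them at the cost of a weak signal and a very large dimension. We do not know whether the exponent $2/7$ in that theorem can be raised to one.

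## Supplementary Materials

### A. Diagonal Dominance and Proof of Theorem 1

If (S) holds and $\phi_g(x)=\{i\}$, then all other scores are negative, and
$$g_i(x)\ge\sum_{j\ne i}|g_j(x)|>0.\tag{5}$$

**Proof of Theorem 1.** Draw $X_i\sim\mathsf P_i$ independently. The matrix $G_{ij}=g_j(X_i)$ has rank at most $N$. Let $I=\{i:\phi_g(X_i)=\{i\}\}$, and suppose that $|I|\ge N+1$.

Choose $I'\subset I$ of size $N+1<k$. Every row indexed by $I'$ has a strictly negative entry in a column outside $I'$. By (5), the principal submatrix on $I'$ is strictly diagonally dominant, and hence nonsingular. This contradicts the rank bound. So $|I|\le N$, and taking expectations proves the theorem. ∎

The other lower bounds use a perturbed version of this argument. It is a variant of the classical trace bound on rank (Fan and Hoffman 1954).

**Lemma 1.** *Let $G$ and $E$ be real square matrices with $\operatorname{rank}(G-E)\le N$. At most $3N$ indices $i$ satisfy*
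$$G_{ii}>0,\qquad\sum_{j\ne i}|G_{ij}|\le G_{ii},\qquad\sum_j|E_{ij}|\le G_{ii}/4.$$

*Proof.* Let $I$ be the set of these indices. Take the principal submatrix of $G-E$ on $I$, and divide row $i$ by $G_{ii}$. The resulting matrix has trace at least $3|I|/4$. Its absolute row sums are at most $9/4$, so its eigenvalues have modulus at most $9/4$. At most $N$ of them are nonzero. Thus $3|I|/4\le9N/4$. ∎

### B. Proofs of Theorem 2, Corollary 1 and Theorem 3

We use three standard facts.

1. An invariant kernel has an expansion $K(x,x')=\sum_{l\ge0}\kappa_lP_l(t)$, where $t=\langle x,x'\rangle/(1+\rho^2)$, $\kappa_l\ge0$ and $\sum_l\kappa_l=r$. Here $P_l$ is the Gegenbauer polynomial of degree $l$ for the sphere in $\mathbb R^{d+2}$, normalized by $P_l(1)=1$. Each $P_l$ is a positive definite kernel (Schoenberg 1942).
2. Laplace's formula states that $P_l(t)=\mathsf E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^l$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d+1}$ (Müller 1966).
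3. A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $1/2$ in absolute value with probability at most $2e^{-d/8}$ (Ball 1997, Lemma 2.2).

Fix an integer $1\le D\le d$. Let $K_>$ be the part of the expansion with $l>D$, and put $\tau_D=\sum_{l>D}\kappa_l\le r$.

If $|t|\le3/4$ and $|\zeta|\le1/2$, then
$$|t+\mathrm i\sqrt{1-t^2}\,\zeta|^2=1-(1-t^2)(1-\zeta^2)\le43/64<e^{-1/4}.$$
This modulus never exceeds one. Facts 2 and 3 therefore give $|P_l(t)|\le3e^{-D/8}$ for $l>D$ and $|t|\le3/4$.

If two points of $\mathcal X$ have noise parts with $|\langle U,U'\rangle|\le1/2$, then $|t|\le(\rho^2+1/2)/(1+\rho^2)\le3/4$. For such points,
$$|K_>(x,x')|\le3\tau_De^{-D/8}.\tag{6}$$

**Lemma 2.** *If $g$ satisfies (S), then for every $\gamma>0$,*
$$\mathsf P\{\phi_g(X)=\{Y\},\ g_Y(X)\ge\gamma\}\le\frac{3(2D+1)}k+\frac{9\sqrt{kS(g)\tau_D}\;e^{-D/16}}\gamma.$$

*Proof.* By the theorem on sums of reproducing kernels (Aronszajn 1950), each $h_j$ is the sum of a polynomial of degree at most $D$ and a function $e_j$ with $\|e_j\|_{K_>}\le\|h_j\|_K$.

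Let $X'$ be an independent copy of $X$. By (6), Fact 3 and $|K_>|\le\tau_D$, we have $\mathsf E|K_>(X,X')|\le5\tau_De^{-D/8}$. The reproducing property gives
$$\mathsf E|e_j(X)|=\big\langle e_j,\ \mathsf E\{\operatorname{sign}(e_j(X))K_>(X,\cdot)\}\big\rangle_{K_>}\le\|h_j\|_K\sqrt{5\tau_D}\,e^{-D/16}.$$
By the Cauchy–Schwarz and Markov inequalities, $\mathsf P\{\sum_j|e_j(X)|>\gamma/4\}$ is at most the second term in the lemma.

Now couple the classes by setting $X_i=(\rho u(\theta_i+V),U)$, with the same $V$ and $U$ for all $i$. Let $G_{ij}=g_j(X_i)$ and $E_{ij}=e_j(X_i)$. Each column of $G-E$ is a trigonometric polynomial of degree at most $D$ in $\theta_i$. Hence $\operatorname{rank}(G-E)\le2D+1$.

By (5) and Lemma 1, at most $3(2D+1)$ indices satisfy $\phi_g(X_i)=\{i\}$, $G_{ii}\ge\gamma$ and $\sum_j|E_{ij}|\le\gamma/4$ simultaneously. Take expectations and divide by $k$. ∎

**Proof of Theorem 2.** Choose $\gamma=1/k$ and $D=\lceil16\log(9k^{5/2}\sqrt{1+Sr})\rceil$. Let
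$$p_0=\mathsf P\{\phi_g(X)=\{Y\},\ g_Y(X)\ge1/k\}.$$
If $D\le d$, Lemma 2 gives $p_0\le(6D+4)/k$. If $D>d\ge k$, this inequality is trivial. Thus $p_0\le C\log(k+Sr)/k$.

Suppose that $\sum_{j\ne Y}T(-g_j(X))<1-1/k$. Then $g_j(X)<-1/k$ for every $j\ne Y$, and (S) gives $g_Y(X)\ge1/k$. This is an instance of the event defining $p_0$. Hence $R_T(g)\ge(1-1/k)(1-p_0)$, which proves the first bound.

For the second bound, $T(z)\ge1-1/k$ when $z<1/k$. Therefore
$$\mathsf P\{g_Y(X)<1/k\}\le\mathsf E\,T(g_Y(X))+1/k.$$
The prediction is always nonempty. It has at least two labels when $g_Y(X)\ge1/k$ and $\phi_g(X)\ne\{Y\}$. So $A(g)\ge1+\mathsf P\{g_Y(X)\ge1/k\}-p_0$, as required. ∎

**Proof of Corollary 1.** The empirical hinge loss is nonnegative, so feasibility requires $sr(k-1)\le n_j\le n$. Hence $S(\widehat g)\,r\le kn/(k-1)^2\le n$. Apply Theorem 2. ∎

**Proof of Theorem 3.** By Fact 3, with probability at least $1-n^2e^{-d/8}$, all pairs of training points satisfy $|\langle U_a,U_{a'}\rangle|\le1/2$. This event does not depend on the kernel, and we work on it.

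Put $D=\lceil16\log(13k^{5/2}\sqrt n/\gamma)\rceil$. If $D>d$, the conclusion is trivial. If $\tau_D=0$, it follows from Lemma 2. Assume that neither holds.

The training Gram matrix of $K_>$ has diagonal entries $\tau_D$. By (6), its off-diagonal absolute row sums are at most $3n\tau_De^{-D/8}\le\tau_D/2$. Since $K-K_>$ is positive semidefinite, the Gram matrix of $K$ has smallest eigenvalue at least $\tau_D/2$.

Let $g_j^*\in\mathcal H_K$ be the minimum-norm interpolant of the values $k\,\mathbf 1\{y_a=j\}-1$. Interpolation is linear in these values, so $\sum_jg_j^*=0$. Thus $g^*$ is an SSVM score function with $\varepsilon=0$, and
$$S(g^*)\le2nk(k-1)/\tau_D.$$

Since $g^*_{y_a}(x_a)=k-1\ge1$, it satisfies the constraints in (1) for all weights and levels. Each data term in (1) is $T(-z)=(1+z)_+-z_+$, where $z$ is a wrong-class score. In a DC subproblem it becomes $(1+z)_+-\sigma z$ plus a constant, for some $\sigma\in[0,1]$. All these functions are minimized at $z=-1$, which is the value taken by $g^*$.

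Optimality of $\widehat g$ and $\lambda>0$ now imply $S(\widehat g)\le S(g^*)$. Hence $S(\widehat g)\tau_D\le2nk^2$, and the second term in Lemma 2 is at most $1/k$. This proves the bound. Lemma 2 places no restriction on the intercepts, which gives the last assertion. ∎

### C. Proof of Theorem 4

We use Esseen's (1968) concentration inequality. Let $\xi_a$ be independent real random variables, and let $\xi_a'$ be independent copies. For $M>0$,
$$\mathsf P\Big(\Big|\sum_a\xi_a\Big|\le M\Big)\le C\Big[\sum_a\mathsf E\min\{(\xi_a-\xi_a')^2/M^2,\,1\}\Big]^{-1/2}.\tag{7}$$
No moments are required.

The main step is the following lemma. Its comparison of a sum with a sparsely resampled copy is in the spirit of Peres (2004).

**Lemma 3.** *Let $\mu_a(\theta)=\nu\cos(\theta-\vartheta_a)$ for $a=1,\dots,n$, where $0\le\nu\le1$. Let $\psi_a:\mathbb R\to\mathbb R^k$ be measurable. For each $i$, let $Z_{ai}\sim N(\mu_a(\theta_i),1)$ be independent over $a$, and put $G_i=\sum_a\psi_a(Z_{ai})$, with coordinates $G_{ij}$. Then*
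$$\frac1k\sum_{i=1}^k\mathsf P\Big(G_{ii}>0,\ G_{ii}\ge\sum_{j\ne i}|G_{ij}|\Big)\le C\left\{\frac{\log^{7/2}(nk)}k\right\}^{1/6}.$$

*Proof.* Define
$$L=\log(nk),\qquad\delta=(L^{7/2}/k)^{1/6},\qquad D=\lceil2L\rceil,\qquad R=1+\sqrt{2L},$$
$$t=\lceil L/\delta\rceil,\qquad\Lambda=t/\delta^2,\qquad\beta=40\pi Rt/k.$$
We may assume that $\delta$ is below a small absolute constant, since otherwise the claim is trivial. These choices give
$$D/t\le C\delta,\qquad\sqrt{t/\Lambda}=\delta,\qquad\beta t\Lambda\le\frac{CL^{7/2}}{k\delta^5}=C\delta.\tag{8}$$
In particular, $\beta\le1/2$ and $t\le k$.

Fix a block $B$ of $t$ cyclically consecutive classes, and retain only the coordinates of $\psi_a$ in $B$. Say that $i\in B$ *wins* if $G_{ii}>0$ and $G_{ii}\ge\sum_{j\in B\setminus\{i\}}|G_{ij}|$. It suffices to show that the winning probabilities in $B$ sum to at most $C\delta t$, and then to average over the $k$ blocks.

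Fix $i_0\in B$. After translating the argument of each $\psi_a$, we may take $Z_{ai}\sim N(\Delta_{ai},1)$, where
$$\Delta_{ai}=\mu_a(\theta_i)-\mu_a(\theta_{i_0}),\qquad|\Delta_{ai}|\le2\pi t/k=\beta/(20R).$$

*Step 1: replace the laws by polynomial families.* The likelihood ratio of $N(\Delta,1)$ to $N(0,1)$ is
$$e^{\Delta z-\Delta^2/2}=1+\sum_{l\ge1}c_l(z)\Delta^l.$$
For $|z|\le R$, Cauchy's estimate on the complex circle $|\Delta|=1/R$ gives $|c_l(z)|\le5R^l$. Let $N$ be standard normal, and define
$$\bar v_\Delta(z)=\mathbf 1\{|z|\le R\}\sum_{l=1}^Dc_l(z)\Delta^l,\qquad v_\Delta=\bar v_\Delta-\mathsf E\,\bar v_\Delta(N).$$
For $|\Delta|\le\beta/(20R)$, we have $|\bar v_\Delta|\le\beta/2$ and $|v_\Delta|\le\beta$. So $1+v_\Delta$ is a probability density with respect to $N(0,1)$. The total variation distance between this law and $N(\Delta,1)$ is at most
$$\mathsf E\big|e^{\Delta N-\Delta^2/2}-1-\bar v_\Delta(N)\big|\le5\cdot2^{-D}+4e^{-(R-1)^2/2}\le\frac9{nk}.$$

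Give each $Z_{ai}$ the density $1+v_{ai}$, where $v_{ai}=v_{\Delta_{ai}}$. This changes each winning probability by at most $9/k\le C\delta$. For fixed $z$, the quantity $v_{ai}(z)$ is a trigonometric polynomial of degree at most $D$ in $\theta_i$. Its coefficients are bounded functions of $z$.

*Step 2: couple the classes.* Let $N_a,N_a'$ be standard normal and let $\chi_a$ be uniform on $[0,1]$, all independent. Put
$$I_{ai}=\mathbf 1\{\chi_a\le\beta+v_{ai}(N_a')\}.$$
Set $Z_{ai}=N_a'$ if $I_{ai}=1$, and $Z_{ai}=N_a$ otherwise. Its density with respect to $N(0,1)$ is $(1-\beta)+(\beta+v_{ai})=1+v_{ai}$, as required.

With $W_a=\psi_a(N_a')-\psi_a(N_a)$ and $G^\circ=\sum_a\psi_a(N_a)$, we have
$$G_i=G^\circ+\sum_aI_{ai}W_a,\qquad\mathsf P(I_{ai}=1\mid N_a,N_a')\le2\beta.$$

*Step 3: choose a scale.* If $\sum_a\mathsf P(W_a\ne0)\le\Lambda$, set $M=0$. Otherwise, by continuity, choose $M>0$ with
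$$\sum_a\mathsf E\min\{\|W_a\|_2^2/M^2,\,1\}=\Lambda.\tag{9}$$
Put $\bar W_a=W_a\mathbf 1\{\|W_a\|_2\le M\}$. In both cases,
$$\sum_a\mathsf P(\|W_a\|_2>M)\le\Lambda,\qquad\sum_a\mathsf E\|\bar W_a\|_2^2\le\Lambda M^2.$$
Define
$$m_i=\sum_a\mathsf E(I_{ai}\bar W_a)=\sum_a\mathsf E\big[\{\beta+v_{ai}(N_a')\}\bar W_a\big],\qquad E_i=G_i-G^\circ-m_i.$$
By Step 1, $m_i$ is a trigonometric polynomial of degree at most $D$ in $\theta_i$, with vector coefficients. The matrix with rows $G_i-E_i=G^\circ+m_i$ therefore has rank at most $2D+1$ in every realization.

*Step 4: the error is small at this scale.* With probability at least $1-2\beta\Lambda$, no $a$ has both $I_{ai}=1$ and $\|W_a\|_2>M$. On that event,
$$E_i=\sum_a\{I_{ai}\bar W_a-\mathsf E(I_{ai}\bar W_a)\}.$$
The right side is a sum of independent centered vectors. Its expected squared Euclidean norm is at most $2\beta\Lambda M^2$, and it vanishes if $M=0$. Since $\|\cdot\|_1^2\le t\|\cdot\|_2^2$, Markov's inequality and (8) give
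$$\mathsf P(\|E_i\|_1>M/4)\le2\beta\Lambda+32\beta t\Lambda\le C\delta.\tag{10}$$

*Step 5: the scores are not small at this scale.* Suppose that $M>0$. By (9), some coordinate $j\in B$ satisfies
$$\sum_a\mathsf E\min\{W_{aj}^2/M^2,\,1\}\ge\Lambda/t.$$
Two independent copies of $Z_{ai}$ have joint density at least $1/4$ with respect to the law of $(N_a,N_a')$. Applying (7) to the $j$th coordinates of $\psi_a(Z_{ai})$ yields
$$\mathsf P(|G_{ij}|\le M)\le C\sqrt{t/\Lambda}=C\delta.$$
If $i$ wins, then $G_{ii}\ge|G_{ij}|$. So the probability that $i$ wins and $G_{ii}<M$ is at most $C\delta$. For $M=0$, this probability is zero.

Together with (10), this shows that the probability that $i$ wins and $\|E_i\|_1>G_{ii}/4$ is at most $C\delta$. By Lemma 1, there are at most $3(2D+1)$ other winners. The expected number of winners is thus at most $3(2D+1)+C\delta t$, which is at most $C\delta t$ by (8). ∎

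**Proof of Theorem 4.** Let $\Gamma$ be the Gram matrix of the training noise vectors $U_1,\dots,U_n$. Since $\mathsf E\|\Gamma-I\|_F^2\le n^2/d\le k^{-3}$, we have $\|\Gamma-I\|_F\le1/k$ with probability at least $1-1/k$. Fix such a training sample.

Write $[U_1,\dots,U_n]=Q\Gamma^{1/2}$, where $Q$ has orthonormal columns. For the noise vector $U$ of a test point,
$$(\sqrt d\,\langle U,U_a\rangle)_{a\le n}=\Gamma^{1/2}\sqrt d\,Q^\top U.$$
For $n\le d-4$, the total variation distance between $\sqrt d\,Q^\top U$ and $N(0,I_n)$ is at most $2(n+3)/(d-n-3)$ (Diaconis and Freedman 1987).

The Kullback–Leibler divergence of $N(0,\Gamma)$ from $N(0,I_n)$ is at most $\|\Gamma-I\|_F^2/2$, because $z-\log(1+z)\le z^2$ for $z\ge-1/2$. By Pinsker's inequality, the displayed vector is therefore within $C/k$ of $N(0,I_n)$ in total variation.

Condition on $Y=i$ and on $V$ for the test point. Then
$$\sqrt d\,\langle X,x_a\rangle=\rho^2\sqrt d\,\cos(\theta_i+V-\Theta_a)+\sqrt d\,\langle U,U_a\rangle,$$
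and $\rho^2\sqrt d\le1$. Up to a total variation error of $C/k$, this is the model of Lemma 3, with the functions $z\mapsto\psi_a(z/\sqrt d)$.

By (5), the event $\phi_g(X)=\{i\}$ implies the event in that lemma. Averaging over $i$ and $V$ proves the first bound, uniformly in the functions $\psi_a$. The second follows from (2). ∎

### D. Proofs for Section 4.3

**Proof of Proposition 1.** Keep $\widetilde g_j=g_j$ for $j<k$, and set $\widetilde g_k=b-\sum_{j<k}g_j$. Take $b\ge0$ large enough that $\widetilde g_k\ge1$ everywhere. The scores sum to $b$, so they are SSVM scores.

The only change in the prediction is that class $k$ is always included. This gives the claims on noncoverage and ambiguity. The norm bound follows from $\|\sum_{j<k}h_j\|_K^2\le(k-1)S(g)$. ∎

**Proof of Theorem 5.** Index the classes by $0,\dots,k-1$, and let $\mathcal A=\{\lfloor ak/q\rfloor:0\le a<q\}$. This set has $q$ elements and contains $0$. For $j\in\mathcal A$, define
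$$F_j(x)=\prod_{i\in\mathcal A\setminus\{j\}}\frac{1-\langle u(\theta_i),u(\Theta)\rangle}{1-\langle u(\theta_i),u(\theta_j)\rangle}.$$
It is nonnegative on $\mathcal X$, equals one on class $j$, and vanishes on the other classes in $\mathcal A$. With $\ell_j$ as in (3), set
$$g_j=\ell_j(1+k^3F_j)\ \ (j\in\mathcal A\setminus\{0\}),\qquad g_j=\ell_j\ \ (j\notin\mathcal A),\qquad g_0=-\sum_{j\ne0}g_j.$$

For $j\ne0$, the score $g_j$ is at least $1$ on class $j$ and at most $-1$ on all other classes. On class $0$, we have $g_0\ge k-1$. Hence the hinge loss vanishes.

On a class in $\mathcal A\setminus\{0\}$, we have $\sum_{j\ne0}g_j\ge1+k^3-k\cdot k^2/2\ge1$, so $g_0\le-1$. Thus the $q$ classes in $\mathcal A$ receive no wrong label and incur no $T$-loss. On every other class, only label $0$ can contribute. This proves the bounds on $R_T$ and $A$.

It remains to bound the norm. The feature map $3^{-q/2}(1,x)^{\otimes q}$ shows that a product of at most $q$ affine functions has norm at most $3^{q/2}$ times the product of the Euclidean norms of their coefficient vectors. The coefficient norm of $\ell_j$ is at most $k^2$. That of the $i$th factor of $F_j$ is at most $\sin^{-2}\{(\theta_i-\theta_j)/2\}$.

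Cyclically consecutive elements of $\mathcal A$ are at least $\lfloor k/q\rfloor\ge k/(2q)$ apart. If $i$ and $j$ are $l$ steps apart in the cyclic order of $\mathcal A$, measured the shorter way, then $|\sin\{(\theta_i-\theta_j)/2\}|\ge l/q$. Therefore
$$\prod_{i\in\mathcal A\setminus\{j\}}\Big|\sin\frac{\theta_i-\theta_j}2\Big|\ge\frac{\lfloor q/2\rfloor!\,\lfloor(q-1)/2\rfloor!}{q^{q-1}}\ge\frac{(q-1)!}{(2q)^{q-1}}\ge(2e)^{-q}.$$
For $j\ne0$, it follows that
$$\|g_j\|_K\le3^{q/2}k^2\{1+k^3(2e)^{2q}\}\le2k^5e^{4q}.$$
The norm of $g_0$ is at most $k$ times this bound. Summing the squares gives $S(g)\le8k^{12}e^{8q}$. ∎

**Proof of Proposition 2.** The coverage statement follows from exchangeability of the calibration observations and a test observation from the same class.

For the ambiguity, rescale the scores to $s_j(x)=\langle\bar x_j,x\rangle/\rho^2$, and call their thresholds $\widehat t_j$. Put
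$$c_0=\mathsf E\cos V\ge(1-\alpha_0)\cos(\pi/k)-\alpha_0\ge1/4.$$
Since $V$ is symmetric, $\mathsf E\{u(\Theta)\mid Y=j\}=c_0u(\theta_j)$. For an observation $X$ from any class, independent of $\bar x_j$, the error $e_j(X)=s_j(X)-c_0\cos(\Theta-\theta_j)$ therefore satisfies
$$\mathsf E\,e_j(X)^2\le\frac1m+\frac1{md\rho^4}\le\frac2m.$$

Let $b=\{\delta/(4k)\}^2$. A calibration observation from class $j$ can have $s_j<c_0\cos(\pi/k)-b$ only if $|V|>\pi/k$ or $|e_j|>b$. We count the two kinds separately.

- By Chebyshev's inequality, fewer than $(\alpha_0+\delta/2)m$ observations have $|V|>\pi/k$, except with probability $1/(\delta^2m)$.
- By Markov's inequality, fewer than $\delta m/4$ observations have $|e_j|>b$, except with probability $8/(\delta mb^2)$.

Outside these exceptions the total is less than $\lfloor\alpha(m+1)\rfloor$, so $\widehat t_j\ge c_0\cos(\pi/k)-b$.

Let $j^*$ be the sector containing the test angle $\Theta$. Suppose that the threshold bound holds, that $|e_j(X)|\le b$, and that a class $j\ne j^*$ is accepted. Then
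$$\cos(\pi/k)-8b\le\cos(\Theta-\theta_j)\le\cos(\pi/k).$$
The cosine of a uniform angle falls in a given interval of length $w$ with probability at most $\sqrt{w/2}$. This event thus has probability at most $2\sqrt b=\delta/(2k)$. Summing over $j$,
$$\mathsf E|\widehat\phi(X)\setminus\{j^*\}|\le\frac\delta2+k\left(\frac1{\delta^2m}+\frac8{\delta mb^2}+\frac2{mb^2}\right)\le\frac\delta2+\frac{2816k^5}{\delta^5m}\le\delta.$$
Finally, $\max\{1,|\widehat\phi(X)|\}\le1+|\widehat\phi(X)\setminus\{j^*\}|$. ∎

## References

Aronszajn, N. (1950), "Theory of Reproducing Kernels," *Transactions of the American Mathematical Society*, 68, 337–404.

Bach, F. (2025), "A Convex Loss Function for Set Prediction with Optimal Trade-offs Between Size and Conditional Coverage," arXiv:2512.19142.

Ball, K. (1997), "An Elementary Introduction to Modern Convex Geometry," in *Flavors of Geometry*, Cambridge University Press, pp. 1–58.

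Daniely, A., Linial, N., and Shalev-Shwartz, S. (2014), "The Complexity of Learning Halfspaces Using Generalized Linear Methods," in *Conference on Learning Theory*; arXiv:1211.0616.

Diaconis, P., and Freedman, D. (1987), "A Dozen de Finetti-Style Results in Search of a Theory," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23, 397–423.

Doğan, Ü., Glasmachers, T., and Igel, C. (2016), "A Unified View on Multi-class Support Vector Classification," *Journal of Machine Learning Research*, 17(45), 1–32.

Donhauser, K., Wu, M., and Yang, F. (2021), "How Rotational Invariance of Common Kernels Prevents Generalization in High Dimensions," in *International Conference on Machine Learning*.

Esseen, C. G. (1968), "On the Concentration Function of a Sum of Independent Random Variables," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 290–308.

Fan, K., and Hoffman, A. J. (1954), "Lower Bounds for the Rank and Location of the Eigenvalues of a Matrix," *National Bureau of Standards Applied Mathematics Series*, 39, 117–130.

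Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021), "Linearized Two-Layers Neural Networks in High Dimension," *The Annals of Statistics*, 49, 1029–1054.

Kalan, M. M., Deng, Y., and Hamidi, S. (2026), "Classification with Abstention Under Class-Conditional Error Constraints," arXiv:2609.22632.

Lee, Y., Lin, Y., and Wahba, G. (2004), "Multicategory Support Vector Machines: Theory and Application to the Classification of Microarray Data and Satellite Radiance Data," *Journal of the American Statistical Association*, 99, 67–81.

Lei, J. (2014), "Classification with Confidence," *Biometrika*, 101, 755–769.

Müller, C. (1966), *Spherical Harmonics*, Lecture Notes in Mathematics 17, Berlin: Springer.

Peres, Y. (2004), "Noise Stability of Weighted Majority," arXiv:math/0412377.

Sadinle, M., Lei, J., and Wasserman, L. (2019), "Least Ambiguous Set-Valued Classifiers with Bounded Error Levels," *Journal of the American Statistical Association*, 114, 223–234.

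Schoenberg, I. J. (1942), "Positive Definite Functions on Spheres," *Duke Mathematical Journal*, 9, 96–108.

Wang, W., and Qiao, X. (2022), "Set-Valued Support Vector Machine with Bounded Error Rates," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2022.2089573.

Zhang, C., and Liu, Y. (2014), "Multicategory Angle-Based Large-Margin Classification," *Biometrika*, 101, 625–640.
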